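\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ep}{\textnormal{\textsc{ExPos}}}
\newcommand{\np}{\textnormal{NP}}
\newcommand{\logspace}{\textnormal{\textsc{LogSpace}}}
\newcommand{\csp}{\mathrm{CSP}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\card}[1]{\lvert#1\rvert}
\newcommand{\blow}[1]{\langle#1\rangle}
\renewcommand{\phi}{\varphi}

\title{\bfseries A Gap in the Exponential Complexity of\\
  Existential Positive First-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Fix a finite or infinite structure $\Gamma$ with a finite relational
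  signature. We study the time needed to evaluate in $\Gamma$ an
  equality-free existential positive sentence with $n$ quantifiers, up to
  factors polynomial in its length. We attach to $\Gamma$ a number
  $d\in\{1,2,\dots,\infty\}$. If $d$ is finite, then time $d^n$ suffices,
  and for $d\geq2$ this base is optimal under the strong exponential time
  hypothesis (SETH). If $d$ is infinite, then the exponential time
  hypothesis excludes time $2^{O(n)}$, and the almost-everywhere version
  of SETH excludes time $n^{\beta n}$ for all $\beta<1/2$. The constant
  $1/2$ cannot be improved: under SETH, every rational number
  $\rho\geq1/2$ is the optimal exponent for some $\Gamma$. If $d$ is
  infinite and $\Gamma$ is $\omega$-categorical, then ordinary SETH
  excludes all $\beta<1$, which is again best possible. The lower bounds
  rest on an unconditional gap theorem for the number of maximal
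  satisfiable conjunctions.

  \medskip

  \noindent
  Key words: Existential Positive First-Order Logic, Exponential Time
  Hypothesis, Lower Bounds, Infinite Structures
\end{abstract}

\section{Introduction}

We are interested in the running time of algorithms for the following
problem. Here $\Gamma$ is a fixed structure with a finite relational
signature and a non-empty, possibly infinite, domain.

\begin{trivlist}\item[]
  \textbf{Problem:} $\ep(\Gamma)$\\
  \textit{Input:} A sentence $\Phi$ built from atomic formulas with
  $\land$, $\lor$ and $\exists$.\\
  \textit{Parameter:} The number $n$ of quantifiers in $\Phi$.\\
  \textit{Question:} Is $\Phi$ true in $\Gamma$?
\end{trivlist}

\noindent
Equality may occur in $\Phi$ only if it is one of the relations of
$\Gamma$. We write $O^*(T(n))$ for $T(n)\cdot\card\Phi^{O(1)}$.

Bodirsky, Hermann and Richoux~\cite{BHR} classified these problems up to
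polynomial-time reductions. If $\Gamma$ is \emph{locally refutable}, which
amounts to saying that every conjunction of satisfiable atomic formulas is
satisfiable, then $\ep(\Gamma)$ is in $\logspace$. Otherwise it is
$\np$-hard, and complete for the class of problems that reduce
non-deterministically to the constraint satisfaction problem
$\csp(\Gamma)$. Their hardness proof represents a Boolean variable by a
tuple of variables whose length depends on $\Gamma$. It therefore excludes
time $O^*(2^{o(n)})$ under the exponential time hypothesis (ETH). We
determine how far this lower bound can be raised without any assumption on
$\Gamma$.

Three examples indicate what to expect. The structure $(\N;\neq)$ is
locally refutable. For a structure with $d$ elements, exhaustive search
takes time $O^*(d^n)$. For $(\N;=,\neq)$ it takes time $O^*(n^n)$. One
might guess that the optimal base of a single-exponential algorithm is
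always an integer, and that nothing lies between single-exponential time
and time $n^{(1-o(1))n}$.

In this paper, we prove the first guess under the strong exponential time
hypothesis (SETH), and we identify the integer by a coloured version of
local refutability. We prove the second guess for $\omega$-categorical
structures under SETH, and for structures with equality under the
almost-everywhere version of SETH. In general, however, the second guess is
wrong. We construct a graph $G$ such that $\ep(G;E,\neq)$ can be solved in
time $O^*(2^{O(n)}n^{n/2})$, and under SETH the exponent $1/2$ is optimal
for this structure. We also show that the example is extremal: under
almost-everywhere SETH, an $O^*(n^{\beta n})$ algorithm with $\beta<1/2$
exists only if a single-exponential one does. Above $1/2$ there is no
further gap, since every rational exponent occurs.

The closest earlier lower bound is due to Jonsson and
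Lagerkvist~\cite{JL}. They conditionally exclude time $2^{o(n\log n)}$ for
certain infinite constraint languages definable from equality, and hence
for satisfiability modulo theories. There both $=$ and $\neq$ are
available, whereas we have to extract a comparable gadget from an arbitrary
structure. The question of which infinite-domain constraint satisfaction
problems can be solved in time $2^{O(n)}$ is raised in~\cite{LGE}. Assuming
ETH, we answer its counterpart for existential positive sentences. The last
step of our reduction, which packs groups of Boolean variables into
variables with many values, is standard; see~\cite{LMS}.

The combinatorial part of the paper is related to the jumps in the speed of
hereditary classes, found by Balogh, Bollob\'as and Weinreich~\cite{BBW}
for graphs and by Laskowski and Terry~\cite{LT} for relational structures;
see also~\cite{BB} for orbit growth. We borrow the notion of twins from
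this literature, and our palettes resemble the templates of~\cite{LT}.
Those results count all members of a class, whereas we count only the
maximal ones, and the answers differ. A hereditary class of speed
$n^{(\rho+o(1))n}$ with $0<\rho<1$ has $\rho=1-1/k$ for an integer
$k$~\cite{LT}. In our setting all rational $\rho\in[1/2,1)$ occur.

\section{Main Result}

Throughout, $r\geq2$ is an upper bound on the arities of the relations of
$\Gamma$. Logarithms are binary and algorithms are deterministic. We call
atomic formulas \emph{atoms}, and identify a \emph{conjunction} with its
finite, possibly empty, set of atoms. Satisfiability always refers to
$\Gamma$. Subsets and variable-disjoint unions of satisfiable conjunctions
are satisfiable, and substituting variables for variables in an
unsatisfiable conjunction leaves it unsatisfiable. We write $A[a\mapsto b]$
for the result of replacing $a$ by $b$ everywhere in $A$.

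A \emph{palette} with a finite set $C$ of colours is a set $P$ of pairs
$(\alpha,g)$, where $\alpha$ is an atom and $g$ maps the variables of
$\alpha$ to $C$, such that $P$ is closed under injective renaming of
variables. For a finite set $V$ of variables and $f\colon V\to C$, let
$P[f]$ consist of the atoms $\alpha$ on $V$ that belong to $P$ when their
variables are coloured by $f$. We write $P\blow m$ for $P[f]$ when $f$ uses
every colour exactly $m$ times. The palette $P$
\begin{itemize}
\item is \emph{sound} if every $P[f]$, equivalently every $P\blow m$, is
  satisfiable;
\item \emph{covers} a conjunction $A$ if $A\subseteq P[f]$ for some $f$.
\end{itemize}
For example, if $C$ is a finite set of elements of $\Gamma$, then the pairs
$(\alpha,g)$ in which $g$ is a solution of $\alpha$ with values in $C$ form
a sound palette $P_C$. It covers every conjunction that has a solution
in~$C$.

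\begin{definition}
  We denote by $d(\Gamma)$ the least number of colours of a sound palette
  that covers all satisfiable conjunctions. If there is no such palette,
  then $d(\Gamma)=\infty$.
\end{definition}

Recall that the \emph{core} of a finite structure is a smallest image of an
endomorphism.

\begin{proposition}
  We have $d(\Gamma)=1$ if and only if $\Gamma$ is locally refutable. If
  $\Gamma$ is finite, then $d(\Gamma)$ is the size of its core.
\end{proposition}
\begin{proof}
  With one colour, the only candidate is the palette of all satisfiable
  atoms. It is sound exactly when every conjunction of satisfiable atoms is
  satisfiable. This is local refutability by~\cite[Proposition~3]{BHR}.

  Let $\Gamma$ be finite with core $C$. The palette $P_C$ shows that
  $d(\Gamma)\leq\card C$. Conversely, let $P$ be a sound palette with $d$
  colours that covers all satisfiable conjunctions. In a solution of
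  $P\blow{r\card\Gamma}$, some $r$ variables of each colour $i$ have a
  common value $e(i)$. Hence $e\circ g$ satisfies $\alpha$ for all
  $(\alpha,g)\in P$, and every satisfiable conjunction has a solution with
  at most $d$ values. For the conjunction that lists all tuples of
  $\Gamma$, this gives an endomorphism with at most $d$ values.
\end{proof}

ETH states that for some $\delta>0$, 3-SAT with $N$ variables cannot be
solved in time $O(2^{\delta N})$. SETH states that for every $\delta<1$
there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{\delta N})$;
see~\cite{IP}. By \emph{almost-everywhere SETH} we mean the stronger
statement that for every $\delta<1$ there is a $k$ such that no algorithm
for $k$-SAT has worst-case running time $O(2^{\delta N})$ on an infinite
set of values of $N$. A countable structure is \emph{$\omega$-categorical}
if it is, up to isomorphism, the only countable model of its first-order
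theory.

\begin{theorem}\label{thm:main}
  Let $\Gamma$ have a finite relational signature, and let $d=d(\Gamma)$.
  \begin{enumerate}
  \item If $d$ is finite, then $\ep(\Gamma)$ can be solved in time
    $O^*(d^n)$. Assuming SETH, it cannot be solved in time $O^*(c^n)$ with
    $1\leq c<d$.
  \item If $d=\infty$, then, assuming ETH, $\ep(\Gamma)$ cannot be solved
    in time $O^*(c^n)$ for any constant $c$.
  \item If $d=\infty$, then, assuming almost-everywhere SETH, $\ep(\Gamma)$
    cannot be solved in time $O^*(n^{\beta n})$ with $\beta<1/2$. If
    equality is a relation of $\Gamma$, the same holds for all $\beta<1$.
  \item If $d=\infty$ and $\Gamma$ is $\omega$-categorical, then SETH
    excludes time $O^*(n^{\beta n})$ for all $\beta<1$, and ETH excludes
    time $O^*(2^{o(n\log n)})$.
  \end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sect:proof}. The structure
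$(\N;=,\neq)$ shows that the two bounds with $\beta<1$ are best possible.
The next theorem, proved in Section~\ref{sect:fractional}, shows the same
for the constant $1/2$.

\begin{theorem}\label{thm:example}
  For every rational $\rho\geq1/2$ there is a countable structure
  $\Gamma_\rho$ with finitely many binary relations such that
  $d(\Gamma_\rho)=\infty$ and $\ep(\Gamma_\rho)$ can be solved in time
  $O^*(2^{O(n)}n^{\rho n})$. Assuming SETH, it cannot be solved in time
  $O^*(n^{\beta n})$ with $\beta<\rho$. For $\rho<1$, the structure
  $\Gamma_\rho$ is a graph expanded by the relation $\neq$.
\end{theorem}

\section{Proof}\label{sect:proof}

We first establish a counting version of Theorem~\ref{thm:main}, which
needs no complexity assumption. A \emph{type} on a finite set $V$ of
variables is a satisfiable conjunction on $V$ that is maximal under
inclusion. Let $\mu(n)$ be the number of types on $\{x_1,\dots,x_n\}$.

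\begin{theorem}\label{thm:count}
  Let $\Gamma$ have a finite relational signature, and let $d=d(\Gamma)$.
  If $d$ is finite, then $\mu(n)=\Theta(d^n)$. If $d=\infty$, then the
  inequality $\mu(n)\geq n^{\gamma n}$ holds
  \begin{itemize}
  \item for infinitely many $n$, if $\gamma<1/2$;
  \item for infinitely many $n$, if $\gamma<1$ and equality is a relation
    of $\Gamma$;
  \item for all large $n$, if $\gamma<1$ and $\Gamma$ is
    $\omega$-categorical.
  \end{itemize}
\end{theorem}

The hardness proof in~\cite{BHR} uses two satisfiable formulas with an
unsatisfiable conjunction. We need many such formulas, and they have to
share all but one of their variables.

\begin{definition}
  An \emph{$(s,p)$-selector} is a sequence of conjunctions
  $\psi_1(x,\bar z),\dots,\psi_s(x,\bar z)$, where $x$ is a single variable
  and $\bar z$ consists of at most $p$ other variables, such that
  \begin{itemize}
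  \item $\psi_i\cup\psi_j$ is unsatisfiable for $i\neq j$;
  \item for some fixed values of $\bar z$, every $\psi_i$ is satisfied by
    some value of $x$.
  \end{itemize}
\end{definition}

\begin{lemma}\label{lem:selector}
  If $\Gamma$ has an $(s,p)$-selector, then $\mu(n)\geq s^{n-p}$ for
  $n\geq p$. Let $c>0$ and $0<\gamma<\rho$. If $\Gamma$ has
  $(s,cs^{1/\rho})$-selectors for infinitely many $s$ (for all $s$), then
  $\mu(n)\geq n^{\gamma n}$ for infinitely many $n$ (for all large $n$).
\end{lemma}
\begin{proof}
  The $s^k$ conjunctions
  $\psi_{i_1}(x_1,\bar z)\cup\dots\cup\psi_{i_k}(x_k,\bar z)$ are
  satisfiable, and no type contains two of them. This gives the first
  statement. For the second, put $n=\lceil cs^{1/\rho}\log s\rceil$ when
  $s$ is given, and $s=\lfloor(n/\log n)^\rho\rfloor$ when $n$ is given. In
  both cases $cs^{1/\rho}=o(n)$ and $\log s=(\rho-o(1))\log n$.
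\end{proof}

We will obtain selectors from types with few symmetries. Let $M$ be a type
on $V$. Two variables are \emph{twins} if exchanging them maps $M$ onto
itself. This is an equivalence relation, and every permutation of a twin
class preserves $M$. Distinct variables $a,b$ are \emph{similar} if
\[
  \alpha\in M\iff\alpha[a\mapsto b]\in M
\]
for every atom $\alpha$ on $V$ that contains $a$ but not $b$. Similarity is
symmetric, and distinct twins are similar. The converse fails, as
consecutive elements of a linear order show.

\begin{lemma}\label{lem:twins}
  Let $M$ be a type on $p$ variables.
  \begin{enumerate}
  \item If $a$ is similar to at least $r+1$ variables, then all of them are
    twins of $a$.
  \item If $M$ has $k$ twin classes, then it has at least $k/(r+1)$
    pairwise dissimilar variables.
  \item If $M$ has $s$ pairwise dissimilar variables, then $\Gamma$ has an
    $(s,p)$-selector.
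  \end{enumerate}
\end{lemma}
\begin{proof}
  (1) Let $b$ be similar to $a$. It suffices to consider an atom
  $\alpha(a,b)$ that contains both $a$ and $b$; its at most $r-2$ other
  variables are not displayed. There are two variables $e,e'$ that are
  similar to $a$ and do not occur in this atom. In the sequence
  \[
    \alpha(a,b),\ \alpha(e,b),\ \alpha(e,a),\ \alpha(e,e'),\
    \alpha(a,e'),\ \alpha(b,e'),\ \alpha(b,a)
  \]
  each step replaces a variable by a similar one that is absent. So the
  first atom is in $M$ if and only if the last one is.

  (2) Take one variable from each twin class. By~(1), each of these is
  similar to at most $r$ of the others, so a greedy choice suffices.

  (3) Let $a_1,\dots,a_s$ be pairwise dissimilar, let $x$ be a new
  variable, and put $\psi_i=M[a_i\mapsto x]$. Fix a solution of $M$. Then
  $\psi_i$ holds when $x$ receives the value of $a_i$. Let $i\neq j$. After
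  possibly exchanging $i$ and $j$, there is an atom $\alpha\in M$ that
  contains $a_i$ but not $a_j$ such that $\alpha'=\alpha[a_i\mapsto a_j]$
  is not in $M$. Since $\alpha[a_i\mapsto x]=\alpha'[a_j\mapsto x]$, the
  union $\psi_i\cup\psi_j$ contains $(M\cup\{\alpha'\})[a_j\mapsto x]$.
  This is unsatisfiable by the maximality of $M$.
\end{proof}

Large twin classes, on the other hand, allow us to merge colours. Let
$i\neq j$ be colours of a palette $P$, and let $\pi$ send $j$ to $i$ and
fix all other colours. The palette
\[
  P_{ij}=\{(\alpha,\pi\circ g) : (\alpha,g)\in P\}
\]
has one colour fewer than $P$ and covers everything that $P$ covers. It
need not be sound.

\begin{lemma}\label{lem:merge}
  Let $m\geq2r$, let $f\colon V\to C$ use every colour of $P$ at least $2m$
  times, and let $M\supseteq P[f]$ be a type on $V$. Suppose that a twin
  class of $M$ has at least $m$ elements, including $r$ of colour $i$ and
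  $r$ of colour $j\neq i$. Then $P_{ij}\blow m$ is satisfiable.
\end{lemma}
\begin{proof}
  Choose a subset $Y$ of the twin class with $m$ elements, including $r$ of
  colour $i$ and $r$ of colour $j$. For each colour other than $i$ and $j$,
  choose $m$ variables of that colour outside $Y$. Let $f'$ assign $i$ to
  all of $Y$ and agree with $f$ on the other chosen variables. We show that
  $P_{ij}[f']\subseteq M$.

  Let $\alpha\in P_{ij}[f']$. Then $(\alpha,g)\in P$ for some $g$ such that
  $\pi\circ g$ agrees with $f'$. Thus $g$ agrees with $f$ outside $Y$, and
  takes values in $\{i,j\}$ on $Y$. As $\alpha$ has at most $r$ variables,
  there is a permutation $\sigma$ of $Y$ with $f(\sigma(v))=g(v)$ for every
  variable $v\in Y$ of $\alpha$. Hence $\sigma(\alpha)\in P[f]\subseteq M$.
  Since $\sigma$ preserves $M$, we get $\alpha\in M$.
\end{proof}

\begin{proposition}\label{prop:finite}
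  If $2\leq d=d(\Gamma)<\infty$, then $\Gamma$ has a $(d,p)$-selector for
  some $p$.
\end{proposition}
\begin{proof}
  Let $P$ be a sound palette with $d$ colours that covers all satisfiable
  conjunctions. No $P_{ij}$ is sound, so there is an $m\geq2r$ such that
  all $P_{ij}\blow m$ are unsatisfiable. Let $f$ use each colour $dm$
  times, and extend $P[f]$ to a type $M$. Since $M$ is maximal and covered
  by $P$, it equals $P[f']$ for some $f'$. It therefore has at most $d$
  twin classes. So for each colour $i$, some twin class $K_i$ contains $m$
  variables of $f$-colour $i$. By Lemma~\ref{lem:merge}, the classes $K_i$
  are distinct. Each has at least $r+1$ elements, so variables from
  different classes $K_i$ are dissimilar by Lemma~\ref{lem:twins}(1). Now
  apply Lemma~\ref{lem:twins}(3).
\end{proof}

For a satisfiable conjunction $A$, let $w(A)$ be the least number of
colours of a sound palette that covers $A$. The palettes $P_C$ show that
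$w(A)$ is at most the number of values in any solution of $A$. If
$d(\Gamma)=\infty$, then $w$ is unbounded. Indeed, up to the names of the
colours there are only finitely many palettes with at most $s$ colours. For
each sound one, pick a satisfiable conjunction that it does not cover. The
variable-disjoint union $A$ of these conjunctions has $w(A)>s$.

The next proposition is the source of the constant $1/2$. Merging two of
$s$ colours may destroy satisfiability early, and then the colours can be
told apart. Or it may do so only at a large size, and then the variables of
a single colour can be told apart.

\begin{proposition}\label{prop:square}
  If $d(\Gamma)=\infty$, then for infinitely many $t$ there is a type on at
  most $2t^2$ variables with at least $t/r$ twin classes.
\end{proposition}
\begin{proof}
  Choose a satisfiable $A$ with $s=w(A)\geq2r$, and a sound palette $P$
  with $s$ colours that covers $A$. Then no $P_{ij}$ is sound. Since $s$
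  can be arbitrarily large, it is enough to find a suitable $t\geq s$.

  \emph{Case 1: $P_{ij}\blow s$ is unsatisfiable for all $i\neq j$.} Extend
  $P\blow{2s}$ to a type $M$ on its $2s^2$ variables. A set in which at
  most one colour occurs $r$ or more times has at most
  $2s+(r-1)(s-1)\leq(r+1)s$ elements. By Lemma~\ref{lem:merge} with $m=s$,
  no twin class of $M$ has more than $(r+1)s$ elements. Hence there are at
  least $2s/(r+1)\geq s/r$ twin classes, and we take $t=s$.

  \emph{Case 2: $Q\blow s$ is satisfiable for some $Q=P_{ij}$.} As $Q$ is
  not sound, there is a largest $t\geq s$ such that $Q\blow t$ is
  satisfiable. Pass from $Q\blow t$ to $Q\blow{t+1}$ by adding one variable
  at a time, and stop just before satisfiability is lost. We obtain a
  colouring $f$ of a set $V$ and a colour $k$ with the following
  properties:
  \begin{itemize}
  \item $\card V\leq(s-1)(t+1)$, and exactly $t$ variables $a_1,\dots,a_t$
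    have colour $k$;
  \item $Q[f]$ is satisfiable, but $Q[f^+]$ is not, where $f^+$ extends $f$
    by a new variable $x$ of colour $k$.
  \end{itemize}
  Put $\theta_l(x)=Q[f][a_l\mapsto x]$, and take new variables
  $b_1,\dots,b_t$. The conjunction
  \[
    Q[f]\cup\theta_1(b_1)\cup\dots\cup\theta_t(b_t)
  \]
  is satisfiable, because $b_l$ can be given the value of $a_l$. Extend it
  to a type $M$ on $V\cup\{b_1,\dots,b_t\}$. This set has at most
  $(t-1)(t+1)+t\leq2t^2$ elements.

  Suppose that $L$ is a set of $r$ indices such that the variables $b_l$
  with $l\in L$ are twins, and let $b$ be one of these variables. Then
  $\theta_l(b)\subseteq M$ for all $l\in L$. An atom $\alpha\in Q[f^+]$
  that contains $x$ has at most $r-1$ other variables, so it omits $a_l$
  for some $l\in L$. Then $\alpha[x\mapsto a_l]\in Q[f]$, and therefore
  $\alpha\in\theta_l(x)$. It follows that $M$ contains the unsatisfiable
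  conjunction $Q[f^+][x\mapsto b]$, a contradiction. So $b_1,\dots,b_t$
  meet at least $t/r$ twin classes.
\end{proof}

For $\omega$-categorical structures, linearly many variables suffice, and
they suffice at every scale.

\begin{proposition}\label{prop:omega}
  If $\Gamma$ is $\omega$-categorical and $d(\Gamma)=\infty$, then there is
  a constant $c$ such that $\Gamma$ has a $(k,ck)$-selector for every $k$.
\end{proposition}
\begin{proof}
  By the theorem of Ryll-Nardzewski (see~\cite{Hodges}), only finitely many
  relations of each arity are first-order definable in $\Gamma$ without
  parameters. So there is a $q\geq r$ such that every existentially
  quantified conjunction with at most $r$ free variables is equivalent in
  $\Gamma$ to one with at most $q-r$ quantified variables.

  A \emph{separator} is a pair of conjunctions $\phi(x,\bar z)$ and
  $\phi'(x,\bar z)$, with at most $q$ variables in $\bar z$, whose union is
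  unsatisfiable. A conjunction on $V$ \emph{separates} $a$ and $b$ if it
  contains $\phi(a,\bar y)\cup\phi'(b,\bar y)$ for some separator and some
  tuple $\bar y$ over $V$. The tuple may contain $a$ or $b$. An
  \emph{$s$-frame} is a satisfiable conjunction on a set $V$ that separates
  any two of $s$ distinguished variables $a_1,\dots,a_s\in V$. Let $\nu(s)$
  be the least possible size of $V$ in an $s$-frame.

  \medskip\noindent
  \emph{Claim 1. Let $M$ be a type, and let $\alpha(x,\bar y)$ be an atom
    such that $\alpha(a,\bar y)\in M$ and $\alpha(b,\bar y)\notin M$, where
    $a,b,\bar y$ are variables of $M$ and $b$ does not occur in $\bar y$.
    Then $a$ and $b$ are separated by a conjunction $D$ on $a$, $b$ and at
    most $q$ further variables, such that every solution of $M$ extends to
    a solution of $D$.}

  We may assume that $\bar y$ lists at most $r-1$ distinct variables.
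  Quantify existentially all variables of $M$ other than $b$ and $\bar y$.
  The result is equivalent to some
  $\exists\bar u.\,\phi'(b,\bar y,\bar u)$, where $\bar u$ consists of at
  most $q-r$ new variables. Since $M$ is maximal,
  $\{\alpha(b,\bar y)\}\cup\phi'(b,\bar y,\bar u)$ is unsatisfiable. As $b$
  is not in $\bar y$, the pair $\{\alpha\},\phi'$ is a separator. We take
  $D=\{\alpha(a,\bar y)\}\cup\phi'(b,\bar y,\bar u)$.

  \medskip
  By Proposition~\ref{prop:square} and Lemma~\ref{lem:twins}(2), there are
  types with arbitrarily many pairwise dissimilar variables. Apply Claim~1
  to each pair of them, using different new variables for different pairs.
  This shows that $s$-frames exist for all $s$. Clearly $\nu(1)=1$ and
  $\nu(s)\geq s$.

  \medskip\noindent
  \emph{Claim 2. We have $\nu(s+1)\leq\nu(s)+1+qs\leq(q+2)\nu(s)$.}

  Let $A$ be an $s$-frame on $\nu(s)$ variables with distinguished
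  variables $a_1,\dots,a_s$. Let $B$ be an $(s+1)$-frame on a disjoint set
  of variables, with distinguished variables $b_0,\dots,b_s$. Extend
  $A\cup B$ to a type $M$. Say that $a_i$ \emph{absorbs} $b_j$ if
  $\alpha(b_j,\bar y)\in B$ implies $\alpha(a_i,\bar y)\in M$, for every
  atom $\alpha(x,\bar y)$ in which $\bar y$ consists of variables of $B$.
  If $a_i$ absorbed two of the $b_j$, then $M$ would contain
  $\phi(a_i,\bar y)\cup\phi'(a_i,\bar y)$ for some separator, which is
  impossible. Hence some $b_j$ is absorbed by no $a_i$. For each $i$,
  Claim~1 gives a conjunction $D_i$ that separates $b_j$ and $a_i$; again
  we use different new variables for different $i$. Then
  $A\cup D_1\cup\dots\cup D_s$ is an $(s+1)$-frame on at most
  $\nu(s)+1+qs$ variables.

  \medskip\noindent
  \emph{Claim 3. Let $c_0=2q(r+1)$. Then $\Gamma$ has a
    $(\lceil\nu(s)/c_0\rceil,\nu(s))$-selector for every $s$.}

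  Take an $s$-frame on $\nu(s)$ variables and extend it to a type $M$,
  which is still an $s$-frame. For each pair $a_i,a_j$ fix a separator and
  a tuple $\bar y$ that witness their separation. Let $\psi_i$ be the union
  of those halves $\phi(x,\bar y)$ or $\phi'(x,\bar y)$ that belong to
  $a_i$. A solution of $M$ shows that $\psi_1,\dots,\psi_s$ is an
  $(s,\nu(s))$-selector. This settles the case $s\geq\nu(s)/2$.

  Otherwise more than half of the variables are undistinguished. Suppose
  that $q+1$ undistinguished variables are twins, and let $u$ be one of
  them. A witnessing tuple that contains $u$ omits another of these
  variables, say $u'$. Exchanging $u$ and $u'$ preserves $M$ and fixes all
  $a_i$, so it turns the tuple into a witnessing tuple that omits $u$. Thus
  we can delete $u$ and all atoms containing it, and still have an
  $s$-frame. This contradicts the definition of $\nu(s)$. So $M$ has at
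  least $\nu(s)/(2q)$ twin classes, and Lemma~\ref{lem:twins} yields the
  selector.

  \medskip
  Finally, given $k$, let $s$ be least with $\nu(s)\geq c_0k$. By Claim~2,
  $\nu(s)\leq(q+2)c_0k$. Claim~3 now proves the proposition with
  $c=(q+2)c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
  Let $d$ be finite, and let $P$ be a palette that witnesses this. Every
  type has the form $P[f]$, so $1\leq\mu(n)\leq d^n$. For $d\geq2$, the
  lower bound follows from Proposition~\ref{prop:finite} and
  Lemma~\ref{lem:selector}.

  Let $d=\infty$. By Proposition~\ref{prop:square} and
  Lemma~\ref{lem:twins}, there are $(s,2r^2(r+1)^2s^2)$-selectors for
  infinitely many $s$, and Lemma~\ref{lem:selector} applies with
  $\rho=1/2$. If $\Gamma$ is $\omega$-categorical, it applies with $\rho=1$
  and for all $s$, by Proposition~\ref{prop:omega}.

  Suppose that equality is a relation of $\Gamma$. For a satisfiable
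  conjunction $A$, take a solution with the least possible number $s$ of
  values; then $s\geq w(A)$. Identify the variables that have the same
  value. We obtain a satisfiable conjunction $A'$ on $z_1,\dots,z_s$ all of
  whose solutions are injective. The conjunctions $A'\cup\{x=z_i\}$ form an
  $(s,s)$-selector. Since $w$ is unbounded, Lemma~\ref{lem:selector}
  applies with $\rho=1$.
\end{proof}

We now turn many types into a lower bound on running time. The
constructions above are not effective in general, since $\csp(\Gamma)$ may
be undecidable. However, an algorithm for $\ep(\Gamma)$ can itself be used
to find the types.

\begin{lemma}\label{lem:reduction}
  Suppose that $\ep(\Gamma)$ can be solved in time $O^*(T(n))$, where
  $T\geq1$ is non-decreasing. Then there are a constant $e$ and an
  algorithm with the following property. Given positive integers $m,k,b$
  and a CNF formula $I$ with at most $kb$ variables, it runs in time
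  $O(T(km)\cdot(2^bkm\card I)^e)$. It decides whether $I$ is satisfiable if
  $\mu(m)\geq2^b$, and reports failure otherwise.
\end{lemma}
\begin{proof}
  Let $\chi$ be a satisfiable positive quantifier-free formula on
  $x_1,\dots,x_m$. We can find a type that implies $\chi$ as follows. Start
  with $S=\emptyset$, go through the $O(m^r)$ atoms, and add an atom to $S$
  whenever $\chi\land S$ remains satisfiable. At the end, $S$ is exactly
  the set of atoms that hold in any given solution of $\chi\land S$. Since
  $\chi$ is positive, $S$ implies $\chi$. Consequently every atom that is
  consistent with $S$ has been added, and $S$ is a type.

  If we already have types $M_1,\dots,M_j$, we apply this to
  \[
    \chi=\bigwedge_{i\leq j}\ \bigvee_{\alpha\notin M_i}\alpha .
  \]
  Here and below, empty conjunctions and disjunctions are simplified away.
  By maximality, $\chi$ is satisfiable exactly when there is another type,
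  and every type that implies $\chi$ is new. In this way we either find
  $2^b$ types or report failure.

  Index the types as $M_v$ with $v\in\{0,1\}^b$. Split the variables of $I$
  into $k$ groups of at most $b$, and introduce an $m$-tuple $\bar x_l$ of
  new variables for the $l$-th group. Replace each literal of $I$ from the
  $l$-th group by the disjunction of those $M_v(\bar x_l)$ for which the
  assignment $v$ makes the literal true. Let $\Phi$ be the existential
  closure of the result. If $I$ is satisfiable, then $\Phi$ is true,
  because the tuples $\bar x_l$ are disjoint. Conversely, values for
  $\bar x_l$ satisfy at most one $M_v$. Assign this $v$ to the $l$-th
  group, or an arbitrary $v$ if there is none. This turns a witness for
  $\Phi$ into a satisfying assignment of $I$.

  All sentences used have at most $km$ variables. Their number and their
  lengths are polynomial in $2^bkm\card I$.
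\end{proof}

\begin{lemma}\label{lem:seth}
  Let $0<\beta<\gamma$, and suppose that $\ep(\Gamma)$ can be solved in
  time $O^*(n^{\beta n})$. If $\mu(m)\geq m^{\gamma m}$ for infinitely many
  $m$ (for all large $m$), then for every $\delta>\beta/\gamma$ there is an
  algorithm for CNF satisfiability that runs in time
  $2^{\delta N}\card I^{O(1)}$ on all formulas $I$ with $N$ variables, for
  infinitely many $N$ (for all large $N$).
\end{lemma}
\begin{proof}
  Decreasing $\gamma$ slightly, we may assume that it is rational. Let $e$
  be the constant from Lemma~\ref{lem:reduction}, and fix $k$ with
  $\beta/\gamma+e/k<\delta$. Put
  $b(m)=\lfloor\gamma m\lfloor\log m\rfloor\rfloor$. Given $I$, take the
  least $m$ with $kb(m)\geq N$ and run the algorithm of
  Lemma~\ref{lem:reduction} with $b=b(m)$. If it reports failure, use
  exhaustive search.

  As $b(m+1)/b(m)$ tends to $1$, we have $kb(m)=(1+o(1))N$ and
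  $km\log(km)=(1/\gamma+o(1))N$. Whenever $\mu(m)\geq m^{\gamma m}$, there
  is no failure and the running time is
  $2^{(\beta/\gamma+e/k+o(1))N}\card I^e$. Finally, $m$ tends to infinity
  with $N$, and every large $m$ is chosen for $N=kb(m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $d$ be finite, with witnessing palette $P$. Rename the variables so
  that $\Phi$ can be written as $\exists x_1,\dots,x_n.\,\phi$ with $\phi$
  quantifier-free. Since $\phi$ is positive, $\Phi$ holds if and only if,
  for one of the $d^n$ colourings $f$, the formula $\phi$ evaluates to true
  when exactly the atoms in $P[f]$ are declared true. This is the algorithm
  in~(1).

  Now suppose that $\ep(\Gamma)$ can be solved in time $O^*(c^n)$ with
  $c\geq1$. Fix $m$ such that $b=\lfloor\log\mu(m)\rfloor$ is positive.
  With $k=\lceil N/b\rceil$, Lemma~\ref{lem:reduction} decides CNF
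  satisfiability in time $2^{\delta N}\card I^{O(1)}$, where
  $\delta=(m\log c)/b$. By Theorem~\ref{thm:count}, we can achieve
  $\delta<1$ if $c<d<\infty$, and we can make $\delta$ arbitrarily small if
  $d=\infty$. This proves~(1) and~(2).

  Statement~(3) and the first part of~(4) follow from
  Theorem~\ref{thm:count} and Lemma~\ref{lem:seth}. For the second part
  of~(4), an $O^*(2^{o(n\log n)})$ algorithm lets us apply
  Lemma~\ref{lem:seth} with $\gamma=1/2$ and arbitrarily small $\beta$.
\end{proof}

\begin{remark}
  The sentences used in Lemma~\ref{lem:seth} have superpolynomial length.
  In the $\omega$-categorical case with $d=\infty$ this can be avoided:
  under SETH, for every $0<\beta<1$ there is an $h$ such that the sentences
  with at most $n$ quantifiers and length at most $n^h$ cannot be decided
  in time $O(n^{\beta n})$.

  Suppose that they can, for all $h$. Given a $k$-CNF formula with $N$
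  variables, let $b=\lceil\log(N/\log^3N)\rceil$. There are only finitely
  many separators, so for $s\leq p$ the inequality $\nu(s)\leq p$ is
  expressed by a sentence with $p$ variables and length $p^{O(1)}$. It is a
  conjunction over the pairs of distinguished variables of a disjunction
  over all separators and tuples. We can therefore find the least $s$ with
  $\nu(s)\geq c_02^b$. The greedy procedure from Lemma~\ref{lem:reduction}
  then finds a type on $\nu(s)$ variables that is an $s$-frame. The proof
  of Claim~3 turns it into a $(2^b,O(2^b))$-selector in polynomial time.
  All of this takes time $2^{o(N)}$. Now use $\psi_v(x_l,\bar z)$ in place
  of $M_v(\bar x_l)$ in Lemma~\ref{lem:reduction}. The resulting sentence
  has $(1+o(1))N/\log N$ variables and length $N^{O(k)}$. So $k$-SAT is
  solved in time $2^{(\beta+o(1))N}$ for every $k$, contrary to SETH.
\end{remark}

\section{Structures With Fractional Exponents}\label{sect:fractional}

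In this section, we show that the square in Proposition~\ref{prop:square}
is necessary. The idea is to place a finite set on a long odd cycle of
infinite sets. A sentence can notice that the set is finite only if it
spends many variables at every position of the cycle.

Let $\rho=u/v$ with positive integers $u,v$ and $1/2\leq\rho<1$. For
$j\geq1$ put
\[
  t_j=2^{uj},\qquad \ell_j=2^{(v-u)j}+1 .
\]
Both sequences are strictly increasing, $\ell_j$ is odd, and
$2\leq\ell_j-1\leq t_j$. The graph $G_j$ consists of $\ell_j$ disjoint
\emph{parts}, numbered $0,\dots,\ell_j-1$. Part $0$ has $t_j$ vertices, and
all other parts are countably infinite. Two vertices are adjacent if their
parts are consecutive modulo $\ell_j$. Let $G$ be the disjoint union of all
$G_j$, let $E$ be its edge relation, and put $\Gamma_\rho=(G;E,\neq)$.

\begin{proposition}\label{prop:upper}
  For every $n$, the structure $\Gamma_\rho$ has a sound palette with at
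  most $2^{u+2}n^\rho$ colours that covers all satisfiable conjunctions on
  $n$ variables. It can be computed in time polynomial in $n$.
\end{proposition}
\begin{proof}
  Let $J\geq1$ be least with $2^{vJ}\geq n$. Then $\ell_Jt_J\geq n$ and
  $t_J\leq2^un^\rho$. Let $H=G_1\cup\dots\cup G_J$. We claim that every set
  $X$ of at most $n$ vertices of $G$ has an injective edge-preserving map
  into $H$.

  The vertices in $G_j$ with $j<J$ stay where they are. For each $j\geq J$,
  choose a part of $G_j$ that contains at most $\card{X\cap G_j}/\ell_J$
  vertices of $X$. Go around the cycle of parts of $G_j$, starting at the
  chosen one, and assign to them the parts
  \[
    0,\ 1,\ \dots,\ \ell_J-1,\quad
    \ell_J-2,\ \ell_J-1,\quad\dots,\quad\ell_J-2,\ \ell_J-1
  \]
  of $G_J$, where the final pair is appended $(\ell_j-\ell_J)/2$ times.
  Adjacent parts go to adjacent parts, and only the chosen part goes to
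  part $0$. In total, at most $n/\ell_J\leq t_J$ vertices of $X$ are sent
  to part $0$. The other parts of $G_J$ are infinite, so the vertices can
  be placed injectively. This proves the claim. Hence every satisfiable
  conjunction on $n$ variables has a solution in $H$.

  Take one colour for each infinite part of $H$ and one for each vertex in
  a finite part of $H$. The number of colours is
  $\sum_{j\leq J}(\ell_j-1+t_j)\leq4t_J$. For distinct variables $x,y$, the
  palette contains $E(x,y)$ if the two colours belong to adjacent parts. It
  contains $x\neq y$ unless both colours name the same vertex. It contains
  no other atoms. This palette covers every conjunction with a solution in
  $H$. It is sound, because variables coloured by an infinite part can be
  sent to distinct vertices of that part.
\end{proof}

\begin{proposition}\label{prop:lower}
  The structure $\Gamma_\rho$ has a $(t_j,4t_j^{1/\rho})$-selector for
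  every $j$.
\end{proposition}
\begin{proof}
  Take $\ell_j$ groups of $t_j+1$ variables each, numbered
  $0,\dots,\ell_j-1$. Let the conjunction $B$ state that all variables are
  distinct, and that variables in cyclically consecutive groups are
  adjacent.

  We show that $B$ is unsatisfiable. A solution is injective and, by
  connectedness, lies in a single $G_i$. Any choice of one variable from
  each group gives a cycle of odd length $\ell_j$ in $G_i$. As $G_i$ has no
  odd cycle shorter than $\ell_i$, we get $i\leq j$. So the finite part of
  $G_i$ has at most $t_j$ vertices, and we can choose from each group a
  variable whose value lies outside it. But $G_i$ without its finite part
  is bipartite, a contradiction.

  Let $x,a_1,\dots,a_{t_j}$ be the variables of group $0$. Obtain $\psi_l$
  from $B$ by deleting the disequalities between $x$ and $a_l$. For
  $l\neq l'$ we have $\psi_l\cup\psi_{l'}=B$. Send the variables other than
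  $x$ injectively to the corresponding parts of $G_j$. Then $\psi_l$ holds
  when $x$ receives the value of $a_l$. The number of variables is
  $\ell_j(t_j+1)\leq4\cdot2^{vj}=4t_j^{1/\rho}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
  Let $\rho<1$. As in the proof of Theorem~\ref{thm:main}, we can try all
  colourings for the palette of Proposition~\ref{prop:upper}. This takes
  time $O^*(2^{(u+2)n}n^{\rho n})$, and the number of colourings also
  bounds $\mu(n)$. Since $t_{j+1}/t_j$ is constant,
  Proposition~\ref{prop:lower} gives $(s,O(s^{1/\rho}))$-selectors for all
  $s$. By Lemma~\ref{lem:selector},
  \[
    \mu(n)=n^{(\rho+o(1))n}.
  \]
  Thus $d(\Gamma_\rho)=\infty$ by Theorem~\ref{thm:count}, and
  Lemma~\ref{lem:seth} gives the lower bound under SETH.

  Let $\rho\geq1$, and put $k=\lfloor\rho\rfloor+1$, so that
  $1/2\leq\rho/k<1$. The domain of $\Gamma_\rho$ consists of the $k$-tuples
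  over $\Gamma_{\rho/k}$. For each coordinate it has two binary relations,
  which apply $E$ and $\neq$ to that coordinate. A conjunction is
  satisfiable exactly when its $k$ coordinate parts are satisfiable in
  $\Gamma_{\rho/k}$. So the number of types is raised to the $k$-th power,
  and the algorithm can try all $k$-tuples of colourings. Both bounds
  follow as before.
\end{proof}

The same construction shows that the general bound in
Theorem~\ref{thm:count} cannot be required for all large $n$.

\begin{proposition}\label{prop:sparse}
  There is a structure $\Gamma$ with two binary relations such that
  $d(\Gamma)=\infty$ and $\mu(n)\leq(\log n)^n$ for infinitely many $n$.
\end{proposition}
\begin{proof}
  Take $u=1$ and $v=2$, and keep only the components $G_{j_i}$, where
  $j_1=1$ and $j_{i+1}=2^{j_i+2}$. The proof of
  Proposition~\ref{prop:lower} still applies to each $j_i$. Hence
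  $\mu(n)^{1/n}$ is unbounded and $d(\Gamma)=\infty$.

  Let $n=2^{j_{i+1}}$. A set of at most $n$ vertices misses a part of every
  component $G_j$ with $j\geq j_{i+1}$, so it induces a bipartite graph in
  these components. This graph can be moved injectively to unused vertices
  of the two infinite parts of $G_1$. As in Proposition~\ref{prop:upper}, a
  sound palette with at most $4t_{j_i}=\log n$ colours then covers all
  satisfiable conjunctions on $n$ variables.
\end{proof}

\section{Conclusion}

We have shown that for every structure with a finite relational signature,
the number of types on $n$ variables is either $\Theta(d^n)$ for an integer
$d$, or at least $n^{(1/2-o(1))n}$ infinitely often. Local refutability is
the case $d=1$. Under the hypotheses stated in Theorem~\ref{thm:main}, the
same gap appears in the running time of $\ep(\Gamma)$. The exponent $1/2$
is attained, as is every larger rational exponent. An exponent in $[1/2,1)$
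requires a structure that is not $\omega$-categorical and does not have
equality among its relations.

Two questions remain open. First, we use almost-everywhere SETH in
Theorem~\ref{thm:main}(3) because the counting bound can fail for
infinitely many $n$, as Proposition~\ref{prop:sparse} shows. We do not know
whether a different argument works under ordinary SETH. Second, we do not
know which exponents greater than $1$ occur for $\omega$-categorical
structures, and in particular whether they must be integers.

\end{document}
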